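# 2D compressed learning: a short proof of the risk bound for support matrix machine

Claude

*Autonomous unpublished manuscript*

**Abstract** Support matrix machine (SMM) classifies matrix data using the hinge loss and a penalty that combines the Frobenius and nuclear norms. Ma and Chen (2019) bounded the risk of an SMM trained on bilinear measurements in terms of the restricted isometry constant of a Kronecker product. Their proof expands the classifier through its dual problem and tracks each term under the projection. In this paper, we give a short proof that needs no such expansion. The Gram operator of a bilinear projection has a basis of rank-one eigenvectors, so its restricted isometry constant controls matrices of every rank, and any reference classifier can be projected directly. The resulting bound is explicit, holds for all penalty parameters, and has no hidden dependence on the dimensions. Finally, as a supplement, we show that the isometry constant is at least one whenever a dimension is reduced, and give a version for sparse data that avoids this limitation.

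**Keywords** Compressed learning · Support matrix machine · Bilinear projection · Restricted isometry property · Risk bound

## 1 Introduction

Many classification tasks have inputs that are naturally matrices, such as images and multichannel recordings. Support matrix machine (SMM) (Luo et al. 2015) adapts the support vector machine (SVM) to such inputs by adding a nuclear norm penalty, which favors weight matrices of low rank.

When the inputs are large, one may prefer to train on linear measurements of them. Calderbank et al. (2009) showed that an SVM loses little on sparse data if the measurements have the restricted isometry property (RIP). Arora et al. (2018) extended this to convex Lipschitz losses, keeping the Euclidean penalty. For matrices, Kronecker compressed sensing (KCS) (Duarte and Baraniuk 2012) measures rows and columns separately. Ma and Chen (2019, Theorem 7) gave the corresponding risk bound for SMM.

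Their proof, the only one we know, follows Calderbank et al. (2009). It trains an auxiliary SMM on the uncompressed sample and, by duality and singular value thresholding, writes it as a combination of the samples plus a subgradient term. Three lemmas then apply the RIP to all pairs of terms in this expansion. A generalization bound is needed in each of the two domains.

In this paper, we remove the auxiliary classifier and its expansion. The expansion is there because the RIP concerns low-rank matrices, while a classifier may have full rank. For a bilinear projection, however, *the largest distortion over all matrices is attained at rank one*. We can therefore project the reference classifier itself, and the nuclear norm is controlled by submultiplicativity. What remains is a single generalization estimate.

The ingredients are classical. The eigenvectors of a Kronecker product are described in Horn and Johnson (1991, Sect. 4.2). Projecting a fixed reference predictor is a familiar device in learning with random projections (Arriaga and Vempala 2006; Maillard and Munos 2009). Our generalization estimate, like that of Ma and Chen, uses Rademacher averages (Bartlett and Mendelson 2002). Our contribution is to show that these suffice for the whole risk bound, including its dependence on the nuclear norm parameter.

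Section 2 fixes notation and recalls SMM. Section 3 computes the isometry constant of a bilinear projection, and Sect. 4 gives the risk bound. Section 5, on which the proof does not depend, discusses the scope of the bound, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\langle W,X\rangle=\operatorname{tr}(W^TX)$, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_{spec}$ for the Frobenius, nuclear and spectral norms. Recall that $\|W\|_F\le\|W\|_*$ and that both of these norms satisfy

$$\|AWB\|\le\|A\|_{spec}\,\|W\|\,\|B\|_{spec}.\tag{1}$$

The sample $(X_1,y_1),\dots,(X_N,y_N)$ consists of independent copies of a pair $(X,y)$ with

$$X\in\mathbb R^{d_1\times d_2},\qquad \operatorname{rank}(X)\le r,\qquad \|X\|_F\le R,\qquad y\in\{-1,1\},$$

where $r\ge1$. Throughout, $0<\delta\le 1/2$ and $\eta=\sqrt{\log(1/\delta)/N}$.

### 2.2 Support matrix machine

For $\tau\ge0$, the spectral elastic net penalty and the true and empirical hinge losses are

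$$\Omega(W)=\tfrac12\|W\|_F^2+\tau\|W\|_*,$$

$$H(W)=\mathbb E\,(1-y\langle W,X\rangle)_+,\qquad \hat H(W)=\frac1N\sum_{i=1}^N(1-y_i\langle W,X_i\rangle)_+.$$

The SMM classifier with parameter $C$ is the minimizer of the strongly convex function $\Omega+C\hat H$. For $C>0$ we put $L=H+\Omega/C$ and $\hat L=\hat H+\Omega/C$. We need only a norm bound on their minimizers, which comes from comparison with the zero matrix.

**Theorem 1** *Let $F$ be the hinge loss under any distribution, true or empirical, whose inputs have Frobenius norm at most $\rho$. The minimizer $W$ of $F+\Omega/C$ satisfies $\|W\|_F\le2C\rho$ and $\tau\|W\|_F\le C$. Consequently,*

$$\|W\|_F\le B:=\frac{(1+2\rho)C}{\tau+1}.$$

*Proof* Given in Appendix 1. □

## 3 Bilinear measurements

### 3.1 Kronecker compressed sensing

Fix $\Phi_1\in\mathbb R^{k_1\times d_1}$ and $\Phi_2\in\mathbb R^{k_2\times d_2}$. KCS replaces $X$ by

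$$\Phi(X)=\Phi_1X\Phi_2^T,$$

which amounts to multiplying $\operatorname{vec}(X)$ by $\Phi_2\otimes\Phi_1$. We write $H_\Phi,\hat H_\Phi,L_\Phi,\hat L_\Phi$ for the losses on the measured data. The SMM classifier trained on the measurements, which minimizes $\hat L_\Phi$, is $\tilde W_\Phi$. Following Ma and Chen, we use the low-rank RIP of Recht et al. (2010) in its squared form.

**Definition 1** The restricted isometry constant (RIC) $\varepsilon=\delta_{2r}(\Phi_2\otimes\Phi_1)$ is the least number for which

$$\big|\,\|\Phi(X)\|_F^2-\|X\|_F^2\,\big|\le\varepsilon\|X\|_F^2\qquad\text{whenever }\operatorname{rank}(X)\le2r.$$

### 3.2 Restricted isometry property for Kronecker products

The next lemma shows that the rank restriction in Definition 1 can be dropped. It replaces Lemmas 1–3 of Ma and Chen.

**Lemma 1** *Let $\lambda_i$ and $\mu_j$ be the eigenvalues of $\Phi_1^T\Phi_1$ and $\Phi_2^T\Phi_2$. Then $\varepsilon=\max_{i,j}|\lambda_i\mu_j-1|$. Moreover, for matrices $W,X$ of any rank,*

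$$|\langle\Phi(W),\Phi(X)\rangle-\langle W,X\rangle|\le\varepsilon\|W\|_F\|X\|_F,\tag{2}$$

$$\Omega(\Phi(W))\le(1+\varepsilon)\,\Omega(W).\tag{3}$$

*Proof* The left side of (2) is $|\langle W,T(X)\rangle|$, where $T(X)=\Phi_1^T\Phi_1X\Phi_2^T\Phi_2-X$. Let $u_i$ and $v_j$ be orthonormal eigenvectors for $\lambda_i$ and $\mu_j$. The matrices $u_iv_j^T$ form an orthonormal basis of $\mathbb R^{d_1\times d_2}$, and

$$T(u_iv_j^T)=(\lambda_i\mu_j-1)\,u_iv_j^T.$$

Hence $\varepsilon\le\|T\|=\max_{i,j}|\lambda_i\mu_j-1|$. Each $u_iv_j^T$ has rank one, so Definition 1 applies to it and gives $|\lambda_i\mu_j-1|\le\varepsilon$. Thus $\|T\|=\varepsilon$, which proves (2). Finally, $\|\Phi_1\|_{spec}^2\|\Phi_2\|_{spec}^2=\max_{i,j}\lambda_i\mu_j\le1+\varepsilon$, so (3) follows from (1). □

Let $\delta_{2r}(\Phi_1)$ and $\delta_{2r}(\Phi_2)$ be the RICs of the factors acting on the data matrices, that is, of $X\mapsto\Phi_1X$ and $X\mapsto X\Phi_2^T$. This convention agrees with Eq. (7) of Ma and Chen, and Sect. 5.1 explains why it matters. By Lemma 1 these constants are $\max_i|\lambda_i-1|$ and $\max_j|\mu_j-1|$. Since $\lambda\mu-1=(\lambda-1)+(\mu-1)+(\lambda-1)(\mu-1)$, we obtain the inequality that they append to their main theorem:

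$$\varepsilon\le(1+\delta_{2r}(\Phi_1))(1+\delta_{2r}(\Phi_2))-1.\tag{4}$$

## 4 Theoretical results

In this section, we compare $\tilde W_\Phi$ with a reference classifier $W_0$ in the data domain. Lemma 1 shows that $\Phi(W_0)$ is nearly as good as $W_0$. It remains to show that $\tilde W_\Phi$ is nearly optimal in the measurement domain.

**Theorem 2** *Suppose that $\|\Phi(X)\|_F\le\rho$ almost surely, and let $C>0$. With probability at least $1-\delta$,*

$$L_\Phi(\tilde W_\Phi)\le\min_V L_\Phi(V)+6\rho(1+2\rho)\frac{C\eta}{\tau+1}.$$

*Proof* Given in Appendix 2. □

Substituting $V=\Phi(W_0)$ leads to the main result.

**Theorem 3** *Let $\Phi_1,\Phi_2$ be any matrices, let $\varepsilon=\delta_{2r}(\Phi_2\otimes\Phi_1)$, and put $K=9R+24R^2$. For each $C>0$ and $\tau\ge0$, with probability at least $1-\delta$, every $W_0\in\mathbb R^{d_1\times d_2}$ satisfies*

$$H_\Phi(\tilde W_\Phi)\le H(W_0)+\frac{3\,\Omega(W_0)}{C}+KC\left(\min(\varepsilon,\varepsilon^2)+\frac{\eta}{\tau+1}\right).\tag{5}$$

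*In particular, fix $W_0$ and $0<a\le1$, and choose $C=\sqrt{P/Q}$, where $P=\Omega(W_0)+\tau^2\varepsilon$ and $Q=\varepsilon+\eta/(\tau+a)$. Then, with probability at least $1-\delta$,*

$$H_\Phi(\tilde W_\Phi)\le H(W_0)+(K+3)\sqrt{\left(\frac12\|W_0\|_F^2+\tau\|W_0\|_*+\tau^2\varepsilon\right)\left(\varepsilon+\sqrt{\frac{\log(1/\delta)}{(\tau+a)^2N}}\right)}.\tag{6}$$

*Proof* Given in Appendix 3. □

Inequality (6) is the bound of Ma and Chen (2019, Theorem 7), who tune $C$ in the same way in their Appendix 4. Their $a$ is a small constant; for $a>1$, replace $K$ by $aK$. Their implicit constant depends on $R$ and $\min(d_1,d_2)$, and their confidence is $1-2\delta$. Here the constant depends only on $R$, and the confidence is $1-\delta$. Optimizing (5) directly also removes the term $\tau^2\varepsilon$ and, for $\varepsilon\le1$, replaces $\varepsilon$ by $\varepsilon^2$.

## 5 Scope of the bound

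### 5.1 Low-rank data

If $k_1<d_1$ or $k_2<d_2$, then some $\lambda_i\mu_j$ vanishes, and Lemma 1 gives $\varepsilon\ge1$. A small RIC is therefore incompatible with dimension reduction. This limitation belongs to the statement of the theorem, however it is proved. The failure of the low-rank RIP for product-structured measurements is known in tensor recovery; see Suryanarayanan and Rebrova (2025) and the references there.

Ma and Chen also describe the RIC of a single factor in two other ways: on sparse vectors, and on vectors that reshape to low-rank matrices. Theorem 3 assumes nothing about the factors, so it holds under either description. Inequality (4), however, is then false, and so is (6) with $\varepsilon$ replaced by the right side of (4).

To see this, let $d_1=m^2$ and $u=\operatorname{vec}(I_m)/\sqrt m$. Let the rows of $\Phi_1$ be an orthonormal basis of $u^\perp$, and let $\Phi_2=I_{d_2}$. Suppose that $x=\operatorname{vec}(Z)$ for an $m\times m$ matrix $Z$ of rank at most $2r$, as is the case for every $2r$-sparse $x$. Then

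$$0\le\|x\|^2-\|\Phi_1x\|^2=\frac{(\operatorname{tr}Z)^2}{m}\le\frac{2r}{m}\|x\|^2.$$

The right side of (4) would thus be at most $2r/m$, although $\varepsilon=1$. Now take a unit vector $v$, a uniform label $y$, and $X=yW_0$ with $W_0=uv^T$. Then $H(W_0)=0$ and $\Omega(W_0)=\frac12+\tau$, so the modified bound tends to zero as $m,N\to\infty$. But $\Phi(X)=0$, so $H_\Phi\equiv1$.

### 5.2 Sparse data

The sparse RICs can be small even when $k_p\ll d_p$ (Baraniuk et al. 2008). They do give the bound if the data are sparse as well. The proof compares dual objectives, as Paul et al. (2013) do for SVM.

**Theorem 4** *Suppose that $X$ almost surely has at most $r$ nonzero rows and at most $r$ nonzero columns. Suppose that $|\|\Phi_px\|^2-\|x\|^2|\le\varepsilon_p\|x\|^2$ for $p=1,2$ and all $2r$-sparse $x$, and that $\varepsilon'=(1+\varepsilon_1)(1+\varepsilon_2)-1\le1$. Then Theorem 3 holds with $\min(\varepsilon,\varepsilon^2)$ replaced by $\varepsilon'$ in (5), and with $\varepsilon$ replaced by $\varepsilon'$ in $P$, $Q$ and (6).*

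*Proof* Given in Appendix 4. □

## 6 Conclusion

We have derived the risk bound of Ma and Chen from three facts: (1) a bilinear projection attains its largest distortion at rank one; (2) comparison with zero confines the SMM solution to a ball; (3) the empirical hinge loss converges uniformly on that ball. The first fact also shows that uniform guarantees under dimension reduction need more structure than low rank. Sparsity of the rows and columns is sufficient, and it would be useful to find weaker conditions.

## Appendices

### Appendix 1: Proof of Theorem 1

The function $F$ is nonnegative and $\rho$-Lipschitz, and $F(0)=1$. Put $t=\|W\|_F$. Comparing $W$ with $0$ gives

$$\tfrac12t^2+\tau t\le\Omega(W)\le C\,(F(0)-F(W))\le C\min(1,\rho t).$$

Hence $t\le2C\rho$ and $\tau t\le C$. Adding the two inequalities gives $t\le B$. □

### Appendix 2: Proof of Theorem 2

We use three general inequalities, in which $s_1,\dots,s_N$ are independent uniform signs. The first two are Lemmas 26.2 and 26.9 of Shalev-Shwartz and Ben-David (2014), and the third is from McDiarmid (1989).

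- *Symmetrization.* For i.i.d. $z_i$ and a bounded class of functions $f$, $\ \mathbb E\sup_f\sum_i(\mathbb Ef-f(z_i))\le2\,\mathbb E\sup_f\sum_is_if(z_i)$.
- *Contraction.* For 1-Lipschitz $h$ and bounded $A\subset\mathbb R^N$, $\ \mathbb E\sup_{t\in A}\sum_is_ih(t_i)\le\mathbb E\sup_{t\in A}\sum_is_it_i$.
- *Bounded differences.* If a function $Z$ of $N$ independent variables changes by at most $c/N$ when one variable is replaced, then $Z\le\mathbb EZ+c\eta/\sqrt2$ with probability at least $1-\delta$.

Let $V^\star$ minimize $L_\Phi$, and put $D=H_\Phi-\hat H_\Phi=L_\Phi-\hat L_\Phi$. By Theorem 1, both $V^\star$ and $\tilde W_\Phi$ have Frobenius norm at most $B$. Since $\hat L_\Phi(\tilde W_\Phi)\le\hat L_\Phi(V^\star)$,

$$L_\Phi(\tilde W_\Phi)-L_\Phi(V^\star)\le Z:=\sup_{\|V\|_F\le B}\big(D(V)-D(V^\star)\big).$$

As $V^\star$ is not random, $\mathbb ED(V^\star)=0$. Symmetrization, contraction with $h(t)=(1-t)_+$, and Cauchy–Schwarz give

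$$\mathbb EZ\le\frac{2B}N\,\mathbb E\Big\|\sum_is_iy_i\Phi(X_i)\Big\|_F\le\frac{2B}{N}\Big(\sum_i\mathbb E\|\Phi(X_i)\|_F^2\Big)^{1/2}\le\frac{2\rho B}{\sqrt N}\le3\rho B\eta,$$

where the last step uses $\delta\le1/2$. On any example, the hinge losses of $V$ and $V^\star$ differ by at most $2\rho B$. Replacing one example therefore changes $Z$ by at most $4\rho B/N$. Hence $Z\le(3+2\sqrt2)\rho B\eta\le6\rho B\eta$ with probability at least $1-\delta$. □

### Appendix 3: Proof of Theorem 3

By (2), $\|\Phi(X)\|_F\le\rho:=\sqrt{1+\varepsilon}\,R$. For every $b\ge0$, the arithmetic–geometric mean inequality gives

$$b\,\|W_0\|_F\le\frac{\Omega(W_0)}C+\frac{Cb^2}2.\tag{7}$$

Suppose first that $\varepsilon\le1$. The hinge function is 1-Lipschitz, so (2), (3) and (7) yield

$$L_\Phi(\Phi(W_0))\le H(W_0)+\varepsilon R\|W_0\|_F+\frac{2\,\Omega(W_0)}C\le H(W_0)+\frac{3\,\Omega(W_0)}C+\frac{CR^2\varepsilon^2}2.$$

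Since $H_\Phi\le L_\Phi$ and $6\rho(1+2\rho)\le K$, Theorem 2 gives (5).

If $\varepsilon>1$, then (5) holds for every sample. Indeed, Theorem 1 gives $H_\Phi(\tilde W_\Phi)\le1+2C\rho^2\le1+4CR^2\varepsilon$, while (7) gives

$$1\le H(W_0)+R\|W_0\|_F\le H(W_0)+\frac{\Omega(W_0)}C+\frac{CR^2}2.$$

Finally, the right side of (5) is at most $H(W_0)+3P/C+KCQ$, which equals the right side of (6) when $C=\sqrt{P/Q}$. In the boundary case $P=0$ we have $W_0=0$, $C=0$ and $\tilde W_\Phi=0$, so both sides of (6) equal 1. □

### Appendix 4: Proof of Theorem 4 (supplement)

Each column of $X$ and each row of $\Phi_1X$ is $r$-sparse. Hence $\|\Phi_1X\|_F^2\le(1+\varepsilon_1)R^2$ and $\|\Phi(X)\|_F^2\le(1+\varepsilon')R^2\le2R^2$. By Theorem 2, it suffices to prove

$$\min L_\Phi\le\min L+CR^2\varepsilon'/2.\tag{8}$$

We have $H(W)=\max_\alpha\mathbb E[\alpha(1-y\langle W,X\rangle)]$, where $\alpha$ ranges over random variables with values in $[0,1]$. These form a weakly compact convex subset of $L^2$. After adding $\Omega(W)/C$, the objective is continuous and convex in $W$, and weakly continuous and affine in $\alpha$. The minimax theorem (Sion 1958) therefore allows us to minimize over $W$ first.

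Von Neumann's trace inequality $\langle W,M\rangle\le\sum_j\sigma_j(W)\sigma_j(M)$, which is an equality when the singular vectors agree, gives

$$\max_W\big(\langle W,M\rangle-\Omega(W)\big)=\operatorname{tr}f(M^TM),\qquad f(t)=\tfrac12(\sqrt t-\tau)_+^2.$$

Consequently,

$$\min L=\max_\alpha\Big(\mathbb E\alpha-\frac1C\operatorname{tr}f(M^TM)\Big),\qquad M=C\,\mathbb E[\alpha yX].\tag{9}$$

Replacing $X$ by $\Phi_1X$ changes $M^TM$ by

$$C^2\,\mathbb E\big[\alpha\alpha'yy'\,X^T(\Phi_1^T\Phi_1-I)X'\big],$$

where $(\alpha',X',y')$ is an independent copy of $(\alpha,X,y)$. The matrices $X$ and $X'$ together occupy at most $2r$ rows, and the corresponding principal submatrix of $\Phi_1^T\Phi_1-I$ has spectral norm at most $\varepsilon_1$. Since $\|UV\|_*\le\|U\|_F\|V\|_F$, the change has nuclear norm at most $C^2R^2\varepsilon_1$.

The ordered eigenvalues of symmetric matrices satisfy $\sum_j|\lambda_j(A)-\lambda_j(A')|\le\|A-A'\|_*$ (Bhatia 1997, Sect. III.4), and $f$ is $\frac12$-Lipschitz on $[0,\infty)$. The value (9) thus changes by at most $CR^2\varepsilon_1/2$. Transposing the data leaves the value unchanged, so the same argument applies to $(\Phi_1X)^T$ and $\Phi_2$. It gives a further change of at most $C(1+\varepsilon_1)R^2\varepsilon_2/2$. Adding the two changes proves (8). □
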